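# Planning with $K$ Unknown Mega-States Has Effective Horizon $K^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

State aggregation makes a Markov decision process (MDP) cheap to solve, provided one already knows which states have similar optimal values. We determine the cost of not knowing. Suppose only that the states fall into $K$ unknown groups, on each of which the optimal value varies by at most $\varepsilon$. At accuracy $\eta$, we show that $L=K^2(1+\varepsilon H/\eta)$ replaces the horizon $H=1/(1-\gamma)$. Given a simulator and no features, the optimal value of a state can be estimated with $\exp(\tilde\Theta(\min\{H,L\}))$ calls, and this many are necessary. In particular, the classical accuracy $\varepsilon/(1-\gamma)$ of a known aggregation is attainable at a cost independent of the number of states and polynomial in the horizon. The optimal degree is $\Theta(K^2)$. The whole value function can be computed with $O(L)$ sweeps, linear additional work, and an overhead independent of the number of states. The same principle gives a model-free learning guarantee with no assumption on the dynamics.

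## 1 Introduction

State aggregation replaces a large MDP by a small one whose states, called mega-states, are groups of the original states. If the optimal value $V^*$ varies by at most $\varepsilon$ within each group, the small problem determines $V^*$ to within $\varepsilon/(1-\gamma)$ [14]. The difficulty is that finding such groups appears to require $V^*$.

Chen, Gaebler, Peng, Sun and Ye [4] asked whether the error can be controlled without this knowledge. They group states by their current values and recover an error of the same order. However, their algorithm keeps sweeping the entire state space, and its guaranteed complexity is that of value iteration. They leave open better complexity bounds, the removal of $\gamma$ from the error, and an extension to model-free learning.

This paper studies the question behind these problems: *does the mere existence of a small aggregation make an MDP easier, and by how much?* We assume that $K$ good mega-states exist, and nothing about which states they contain, what their values are, or how the process moves between them.

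Our algorithms round the iterates of value iteration in one direction onto $K$ candidate levels. If $V^*$ also has $K$ levels, the largest error is always one of $K^2$ differences. Contraction prevents it from taking the same positive value twice, so it is gone after about $K^2$ steps, however close $\gamma$ is to one. Wrong levels still give valid one-sided bounds, which lets us search for the right ones.

With $H=1/(1-\gamma)$, $A$ actions and accuracy $\varepsilon H$, our contributions are as follows.

1. The value of a state can be estimated with $(AKH/\varepsilon)^{O(K^2)}$ simulator calls and no sweeps (Theorem 1). For general MDPs the cost is exponential in $H$.
2. All values can be computed with $O(K^2)$ sweeps, linear additional work, and an overhead independent of the number of states (Theorem 2).
3. Without a simulator, a good aggregation can be exploited as soon as it belongs to a known class. The sample complexity is logarithmic in the size of the class (Theorem 3).
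4. The exponent $K^2$ is necessary, even with two actions and $\varepsilon=0$. Removing the factor $H$ from the error takes exponentially many simulator calls (Theorem 4).

### 1.1 Related literature

Error bounds for a given aggregation appear in [1, 12, 14, 15], and [11] classifies the kinds of aggregation. Partition refinement can discover aggregations that preserve rewards and transitions [5]. We assume only that optimal values are preserved, so the smallest equivalent model may be arbitrarily large. The adaptive methods of [2, 4] are the closest algorithms to ours. Their guarantees do not improve when a small aggregation exists.

Our sample trees come from the sparse sampling algorithm of Kearns, Mansour and Ng [8], who also proved an exponential lower bound by hiding a reward in a tree. Polynomial planning from an assumption on $V^*$ alone is known when linear features are supplied and $A$ is constant [16]. Here the features are what is missing. Jiang, Singh and Tewari [6] showed that shallow planning works when values vary little across all states. That setting corresponds to $K=1$. For $K\ge2$, values may differ by order $H$ and a single action may be irreversibly costly.

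For explicit MDPs, fast general solvers take time $\tilde O(\mathrm{nnz}(P)+|\mathcal S|AH^2)$ [7] or $\tilde O(|\mathcal S|^2A+|\mathcal S|^{2.5})$ [3]. Other accelerations use the spectrum or the transient structure of the dynamics [10, 18]. On aggregable MDPs with fixed $L$, the part of our running time that grows with the model is linear and independent of $H$.

Modi et al. [13] show that selecting among many abstractions can take exponentially many samples in the horizon. Their abstractions grow with the horizon. Theorem 3 gives a positive result for abstractions of fixed size. Its proof combines our counting argument with pairwise tests in the style of Xie and Jiang [17] and the stagewise random exploration of Laidlaw et al. [9]. To our knowledge, neither the upper nor the lower bound in terms of $K^2$ was known.

## 2 Preliminaries

### 2.1 Markov decision process

An MDP has a finite state space $\mathcal S$, a set of $A\ge2$ actions, transition vectors $P_{s,a}$, rewards $r(s,a)\in[0,1]$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\rho$. Costs are handled by replacing $r$ with $1-r$. The Bellman operator is

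$$(TV)(s)=\max_a\big(r(s,a)+\gamma P_{s,a}^\top V\big).$$

Its fixed point $V^*$ takes values in $[0,H]$, and $Q^*(s,a)=r(s,a)+\gamma P_{s,a}^\top V^*$. A *sweep* is one evaluation of $T$ at all states. A *simulator call* at $(s,a)$ returns $r(s,a)$ and an independent sample from $P_{s,a}$. Arithmetic operations have unit cost.

### 2.2 State aggregation

An MDP is **$(K,\varepsilon)$-aggregable** if $\mathcal S$ has a partition into at most $K$ mega-states on each of which $V^*$ varies by at most $\varepsilon$. Equivalently, $K$ intervals of length $\varepsilon$ cover the set $V^*(\mathcal S)$.

Our algorithms know $K$, $\varepsilon\in[0,H]$ and a target accuracy $\eta\in(0,H]$. They know neither the partition nor the intervals. Throughout,

$$L=K^2\Big(1+\frac{\varepsilon H}{\eta}\Big),\qquad B=\frac{AKH^2}{\eta},\qquad \alpha=\frac{\eta}{4H},\qquad D=K^2\Big\lfloor\frac32+\frac\varepsilon\alpha\Big\rfloor+1 .$$

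Note that $D\le4L$. Constants in $O(\cdot)$ are absolute.

## 3 Algorithm design

We first recall what a known partition provides. We then treat known levels with an unknown partition, and finally learn the levels. The MDP is $(K,\varepsilon)$-aggregable in Proposition 2, Theorems 1 and 2, and Corollary 1.

### 3.1 A pre-specified aggregation

The following result is our benchmark. It is not used in the proofs.

**Proposition 1** ([14]). *Suppose $V^*$ varies by at most $\varepsilon$ on each set of a partition $S_1,\dots,S_K$. For $W\in\mathbb R^K$, let $\tilde V(W)$ equal $W(j)$ on $S_j$. The solution of $W(j)=|S_j|^{-1}\sum_{s\in S_j}(T\tilde V(W))(s)$ satisfies $\|\tilde V(W)-V^*\|_\infty\le\varepsilon H$. Its greedy policy loses at most $2\gamma\varepsilon H^2$.*

### 3.2 Value iteration with directed rounding

A *candidate* is a union of $K$ intervals of the form

$$[\,i\alpha/2,\ (i+1)\alpha/2+\varepsilon\,]\cap[0,H],\qquad i\in\{0,\dots,\lfloor2H/\alpha\rfloor\}.$$

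The family $\mathcal C$ of candidates has size $B^{O(K)}$. At least one candidate is *correct*, meaning that it contains $V^*(\mathcal S)$. Define the nondecreasing maps

$$\lfloor y\rfloor_C=\max\big(\{0\}\cup\{c\in C:c\le y\}\big),\qquad \lceil y\rceil_C=\min\big(\{H\}\cup\{c\in C:c\ge y\}\big).$$

> **Algorithm 1: Rounded Value Iteration**
>
> 1. Input a candidate $C$. Set $U_0\equiv H$ and $Y_0\equiv0$.
> 2. For $t=1,\dots,D$, set $U_t=\lfloor TU_{t-1}+2\alpha\rfloor_C$ and $Y_t=\lceil TY_{t-1}-2\alpha\rceil_C$.
> 3. Call $s$ *resolved* if $Y_D(s)\le U_D(s)$. Return $U_D$ on the resolved states.

Each iteration regroups the states by value. The first sequence starts above $V^*$ but ends as an approximate lower bound.

**Proposition 2.** *For every candidate, $U_D\le V^*+\eta$ and $Y_D\ge V^*-\eta$. Hence $|U_D(s)-V^*(s)|\le\eta$ at every resolved state. A correct candidate resolves all states.*

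### 3.3 Learning the levels

We compare candidates on sample trees. The *sample tree* at $s$ has a root of height $D$ labelled $s$. A node $x$ of positive height has, for each action $a$, children $y_{a,1},\dots,y_{a,m}$ of height one less, labelled by independent simulator calls. For a function $h$ on nodes, put

$$\hat T_xh=\max_a\Big(r(x,a)+\frac\gamma m\sum_{i=1}^m h(y_{a,i})\Big).$$

Functions on states act on nodes through their labels. The width $m=m(n,\delta)$ is specified in Lemma 3.

> **Algorithm 2: Local Adaptive Aggregation**
>
> 1. Input a state $s$. Build its sample tree with width $m(1,1/3)$.
> 2. For every $C\in\mathcal C$, set $\hat U_C=H$ and $\hat Y_C=0$ at the leaves. Working upward, set
> $$\hat U_C(x)=\lfloor\hat T_x\hat U_C+\alpha\rfloor_C,\qquad \hat Y_C(x)=\lceil\hat T_x\hat Y_C-\alpha\rceil_C .$$
> 3. Return $\max_C\hat U_C(\mathrm{root})$.

To solve the whole MDP, a local phase chooses the levels and a global phase assigns states to them. Let $Q=B^{O(L)}\log(2|\mathcal S|)$ bound the cost of estimating one value with failure probability $1/(10|\mathcal S|)$, as in Theorem 1 below.

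> **Algorithm 3: Value Iteration with Learned Levels**
>
> 1. Draw $N=\lceil Q\log(10|\mathcal C|)\rceil$ independent uniform states. Build a sample tree at each, with width $m(1+2D|\mathcal C|,\,1/(10N))$.
> 2. Perform step 2 of Algorithm 2 on each tree. Choose $C$ with $\hat Y_C\le\hat U_C$ at all $N$ roots. Abort if there is none.
> 3. Run Algorithm 1 with $C$. Abort if more than $|\mathcal S|/Q$ states are unresolved.
> 4. Estimate each unresolved value separately, at cost $Q$.

### 3.4 Convergence

All proofs are in the appendix.

**Theorem 1.** *For any state $s$, the median of $O(\log(2/\delta))$ runs of Algorithm 2 is within $\eta$ of $V^*(s)$ with probability at least $1-\delta$. It uses $B^{O(L)}\log(2/\delta)$ simulator calls and operations.*

**Corollary 1.** *There is a randomized policy $\pi$, computable with $B^{O(L)}$ calls and operations per decision, such that $V^\pi\ge V^*-5\eta H$.*

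Taking $\eta=\varepsilon H$ gives $L=2K^2$ and recovers both bounds of Proposition 1, up to constants, without the partition. If $\varepsilon=0$, depth $K^2+1$ suffices at every accuracy.

**Theorem 2.** *With probability at least $2/3$, Algorithm 3 returns $V$ with $\|V-V^*\|_\infty\le\eta$. It performs at most $8L$ rounded sweeps, and $O(|\mathcal S|)+B^{O(L)}$ further calls and operations.*

For an explicit model, alias tables provide a constant-time simulator after linear preprocessing. The total time is then

$$O\big(L\,(\mathrm{nnz}(P)+|\mathcal S|\log 2K)\big)+B^{O(L)}.$$

We next remove the simulator. The learner may only run episodes from $\rho$ and stop them when it chooses.

**Theorem 3.** *Let $\mathcal F$ be a known finite class of functions from state-action pairs to $[0,H]$. Suppose that:*

- *for each $f\in\mathcal F$, the range of $V_f=\max_af(\cdot,a)$ is covered by $K$ intervals of length $\varepsilon$;*
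- *some $f^*\in\mathcal F$ satisfies $\|f^*-Q^*\|_\infty\le\alpha/4$.*

*Then $B^{O(L)}\log(2|\mathcal F|/\delta)$ transitions suffice to find, with probability at least $1-\delta$, a nonstationary policy $\pi$ with $\mathbb E_\rho[V^*-V^\pi]\le5\eta H$.*

For example, let $\Phi$ be a class of partitions of the state-action pairs into $K$ cells, and suppose $Q^*$ is constant on the cells of one of them. Take $\mathcal F$ to be the corresponding piecewise constant functions with values on a grid of spacing $\alpha/4$. Then $B^{O(K^2)}\log(2|\Phi|/\delta)$ transitions suffice. No coverage, rank or Bellman completeness condition is needed. This guarantee is statistical, since the learner enumerates $\mathcal F$.

## 4 Lower bounds

### 4.1 MDP problems

One might expect $K$ levels to hide a reward for only $K$ steps. Our instances use two counters to hide it for order $K^2$ steps.

A visible counter sets a baseline value, and a hidden counter sets the value of states on a secret route. When the hidden counter is full, the agent can advance the visible one. This lowers the baseline and resets the hidden counter. The advantage of the secret route thus passes through $k^2$ stages while using only $O(k)$ values.

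The hidden counter moves with probability $O(k^2/H)$ per step, which just offsets discounting. Waiting for it to move is of little use, because waiting requires guessing further secret actions. Each stage therefore multiplies the cost by order $H/k^2$.

### 4.2 Results

**Theorem 4.** *Let $A\ge2$ and $0<\eta\le H/44$. Let $k\ge2$ and $\ell\ge0$ be integers with*

$$2k+4\le K,\qquad \ell\le\frac{\varepsilon H}{22\eta},\qquad k^2(\ell+1)\le\frac H{600}.$$

*Suppose an algorithm estimates $V^*$ at a given state to within $\eta$, with probability at least $2/3$, in every $(K,\varepsilon)$-aggregable MDP. Then its worst-case number of simulator calls is at least*

$$\frac13\,A^{k^2(\ell+1)/8}\Big(\frac{H}{600k^2}\Big)^{k^2}.$$

*This holds even if it knows $P$ and may query any state. If $2k+6\le K$, the same bound holds for finding an action with $Q^*(s,a)\ge V^*(s)-\eta$.*

**Corollary 2.** *Let $N^*$ be the minimax number of calls for this estimation problem. Let $K\ge8$ and $\eta\le H/44$, and let $H$ exceed an absolute constant. Then*

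$$\log(3N^*)=\tilde\Theta(\min\{H,L\}),$$

*where $\tilde\Theta$ hides powers of $\log B$. If also $K\le H^{1/3}$, $\eta\ge1/H$ and $\varepsilon\le\eta/H$, then*

$$N^*=(AH)^{\Theta(K^2)}.$$

In particular, Theorem 4 shows that an error $\eta=O(\varepsilon)$ free of $\gamma$ costs $A^{\Omega(H)}$ calls, already for eight mega-states.

The instances also bound the number of sweeps. Call a method *anonymous* if, after $t$ sweeps, it gives equal estimates to states whose trees of actions, rewards and transition probabilities agree to depth $t$. Value iteration and Algorithm 1 are anonymous. So is the algorithm of [4], because its aggregated steps treat states of equal current value alike.

**Proposition 3.** *Under the conditions of Theorem 4, an anonymous method needs at least $k^2(\ell+1)$ sweeps to guarantee error $\eta$, even if it is given a correct candidate.*

For $K\ge8$ and large $H$, this is $\Omega(\min\{H,L\})$. Hence, in this range, Algorithm 1 is optimal among anonymous methods up to a constant when $L\le H$.

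## 5 Discussion

The existence of $K$ good mega-states shortens the planning horizon to $K^2(1+\varepsilon H/\eta)$, even when nothing about them is known. The square arises because a method must compare the true levels with a competing set of levels, and an MDP can force it through a constant fraction of the pairs.

The guarantees are useful when $L$ is small compared with $H$, and Theorem 2 improves on value iteration only when the state space is large enough to absorb the overhead. Theorem 4 shows that a cost exponential in $K^2$ is unavoidable for local planning. We do not know whether additional sweeps can make the overhead polynomial in $K$. We also leave open the optimal dependence on $\eta$ when it is smaller than every power of $1/H$.

## A Appendix

### A.1 Preliminaries

Both $T$ and $\hat T_x$ are monotone, and adding a constant $c$ to their argument adds $\gamma c$ to their value. We write $C-C'=\{c-c':c\in C,\ c'\in C'\}$. The following lemmas are proved in Section A.8.

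**Lemma 1.** *If $C$ and $C'$ are each covered by $K$ intervals of length $\varepsilon+\alpha/2$, then $C-C'$ does not contain $D$ points at pairwise distance at least $2\alpha$.*

**Lemma 2.** *Let $C,C'$ be as in Lemma 1. Suppose real numbers $e_0,\dots,e_D$ satisfy, for every $t\ge1$, both $e_t\le\gamma e_{t-1}+2\alpha$ and $e_t\in(C-C')\cup(-\infty,0]$. Then $e_D\le\eta$.*

A sample tree is *accurate for* $h:\mathcal S\to[0,H]$ if $|\hat T_xh-(Th)(x)|\le\alpha$ at every internal node $x$.

**Lemma 3.** *Let $\kappa=(\alpha/H)^2$ and*

$$m(n,\delta)=\big\lceil\kappa^{-1}\big(D\log(AD/\kappa)+\log(2n/\delta)\big)\big\rceil .$$

*With probability at least $1-\delta$, a tree of this width is accurate for $n$ functions fixed in advance. It has at most $B^{O(L)}n/\delta$ nodes.*

### A.2 Proof of Proposition 2

Let $e_t=\max_s(U_t-V^*)(s)$. The quantity being rounded is nonnegative, so rounding down does not increase it. Therefore

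$$U_t\le TU_{t-1}+2\alpha\le V^*+\gamma e_{t-1}+2\alpha .$$

If $t\ge1$ and $e_t>0$, then $U_t$ is positive at a maximizing state, so it lies in $C$ there. Thus $e_t\in C-V^*(\mathcal S)$, and Lemma 2 gives $e_D\le\eta$.

The same argument applies to $\max_s(V^*-Y_t)(s)$. When this is positive, $Y_t<H$ at a maximizing state, so the maximum lies in $V^*(\mathcal S)-C$.

Now let $C$ be correct. If $U_{t-1}\ge V^*$, then $TU_{t-1}+2\alpha\ge V^*$. Since $V^*$ takes values in $C$, rounding preserves this inequality. By induction $U_D\ge V^*$, and similarly $Y_D\le V^*$. ∎

### A.3 Proof of Theorem 1 and Corollary 1

By Lemma 3, the tree is accurate for $V^*$ with probability at least $2/3$. Assume that it is.

Fix any candidate $C$, and let $e_t$ be the maximum of $\hat U_C-V^*$ over nodes of height $t$. At such a node, with $t\ge1$,

$$\hat U_C(x)\le\hat T_x\hat U_C+\alpha\le\hat T_xV^*+\gamma e_{t-1}+\alpha\le V^*(x)+\gamma e_{t-1}+2\alpha .$$

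As before, a positive $e_t$ lies in $C-V^*(\mathcal S)$. Lemma 2 gives $\hat U_C(\mathrm{root})\le V^*(s)+\eta$.

For a correct candidate $C^*$, we claim that

$$\hat Y_{C^*}\le V^*\le\hat U_{C^*}\quad\text{at every node.}\tag{1}$$

This holds at the leaves. If it holds at the children of $x$, then

$$\hat T_x\hat U_{C^*}+\alpha\ge\hat T_xV^*+\alpha\ge V^*(x).$$

Rounding preserves the inequality because $V^*(x)\in C^*$. The other side of (1) is symmetric.

The output therefore lies in $[V^*(s),V^*(s)+\eta]$. The tree has $B^{O(L)}$ nodes and is processed once for each of $B^{O(K)}$ candidates. Hoeffding's inequality gives the claim about the median.

For the corollary, draw $O((H/\eta)^2\log(2AH/\eta))$ successors for each action and estimate their values by Theorem 1. With probability at least $1-\eta/H$, averaging gives every $Q^*(s,a)$ to within $2\eta$. The greedy action then has expected loss $V^*(s)-\mathbb E\,Q^*(s,a)\le4\eta+\eta$. Summing these losses with discount gives $5\eta H$. ∎

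### A.4 Proof of Theorem 2

Write $U_t^C,Y_t^C$ for the iterates of Algorithm 1 with candidate $C$. These functions are deterministic, although we compute them for only one $C$. By Lemma 3, with probability at least $9/10$, all $N$ trees are accurate for $V^*$ and for every $U_t^C,Y_t^C$ with $t<D$. On this event, (1) shows that step 2 finds a candidate.

On the same event, for every $C$ and every node $x$ of height $t$,

$$\hat U_C(x)\le U_t^C(x),\qquad \hat Y_C(x)\ge Y_t^C(x).$$

Indeed, equality holds at the leaves, and inductively

$$\hat T_x\hat U_C+\alpha\le\hat T_xU_{t-1}^C+\alpha\le(TU_{t-1}^C)(x)+2\alpha .$$

Monotonicity of rounding gives the first inequality, and the second is symmetric. Hence the chosen candidate resolves all $N$ sampled states.

A fixed candidate that leaves more than $|\mathcal S|/Q$ states unresolved does this with probability at most $e^{-N/Q}\le1/(10|\mathcal C|)$. So, outside a further event of probability $1/10$, step 3 does not abort. Resolved states are accurate by Proposition 2. All remaining estimates are accurate except with probability $1/10$. The total failure probability is below $1/3$.

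Step 3 uses $2D\le8L$ sweeps, and step 4 costs at most $|\mathcal S|$. By Lemma 3, steps 1 and 2 cost

$$B^{O(L)}N^2=B^{O(L)}\log^2(2|\mathcal S|)\le B^{O(L)}+\log^4(2|\mathcal S|)=B^{O(L)}+O(|\mathcal S|).\qquad∎$$

### A.5 Proof of Theorem 3

**Test sets.** For an ordered pair $f,g\in\mathcal F$, set $\theta_0=\eta$ and

$$\theta_{t+1}=\min\{z\in V_f(\mathcal S)-V_g(\mathcal S):z\ge\theta_t+2\alpha\},$$

with $\min\emptyset=\infty$. Define

$$G_t^{f,g}=\{(s,a):f(s,a)-g(s,a)\ge\theta_t\}.$$

By Lemma 1, $\theta_D=\infty$, so $G_D^{f,g}$ is empty. Put

$$\Lambda=\frac{4AH}{\alpha},\qquad \beta=\frac{\eta}{4AH\Lambda^D},\qquad J=\lceil H\log(2H/\eta)\rceil .$$

**The learner.** It chooses decision rules $\pi_0,\dots,\pi_{J-1}$ in order. At stage $j$, it runs episodes that follow $\pi_0,\dots,\pi_{j-1}$ and then take uniformly random actions. Denote the random part of an episode by $(s_t,a_t,r_t)_{t=0}^D$, and set

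$$\xi_t(h)=h(s_t,a_t)-r_t-\gamma V_h(s_{t+1}).$$

A function $h\in\mathcal F$ *passes* if the sample mean of

$$\mathbf 1\{(s_t,a_t)\in G_t^{f,g}\}\,\big(\pm\xi_t(h)-\alpha/2\big)$$

is at most $\beta$ for all $f,g\in\mathcal F$, all $t<D$ and both signs. The rule $\pi_j$ is greedy for any passing function. From time $J$ on, the policy acts arbitrarily.

Use $O(H^2\beta^{-2}\log(2JD|\mathcal F|/\delta))$ fresh episodes per stage. By Hoeffding's inequality, with probability at least $1-\delta$, every sample mean is within $\beta$ of its expectation. The total number of transitions is as claimed. Assume this event holds. Then $f^*$ passes, because $|\mathbb E[\xi_t(f^*)\mid s_t,a_t]|\le\alpha/2$.

**Passing functions are close.** Suppose $f$ and $g$ pass. Let $I_t$ be the indicator of $(s_t,a_t)\in G_t^{f,g}$, and let $p_t=\mathbb EI_t$. The tests give

$$\mathbb E\big[I_t(\xi_t(f)-\xi_t(g))\big]\le\alpha p_t+4\beta.\tag{2}$$

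When $I_t=1$, there are two cases.

- If $(V_f-V_g)(s_{t+1})<\theta_t+2\alpha$, then $\xi_t(f)-\xi_t(g)\ge(1-\gamma)\theta_t-2\alpha\ge2\alpha$.
- Otherwise $(V_f-V_g)(s_{t+1})\ge\theta_{t+1}$, and $\xi_t(f)-\xi_t(g)\ge2\alpha-H$.

In the second case, $s_{t+1}$ paired with its $f$-greedy action lies in $G_{t+1}^{f,g}$. Since $a_{t+1}$ is uniform, that case has probability at most $Ap_{t+1}$. The left side of (2) is therefore at least $2\alpha p_t-AHp_{t+1}$.

It follows that $p_t\le\Lambda(\beta+p_{t+1})$. Since $p_D=0$,

$$p_0\le2\Lambda^D\beta=\frac{\eta}{2AH}.$$

**The policy.** Let $f$ be the function chosen at stage $j$. Apply this bound to $(f,f^*)$ and $(f^*,f)$. Except with probability $\eta/H$, the state $s$ reached at time $j$ satisfies $\max_a|f(s,a)-f^*(s,a)|<\eta$. Hence

$$\mathbb E\big[V^*(s)-Q^*(s,\pi_j(s))\big]\le2(\eta+\alpha/4)+\eta\le4\eta .$$

The total loss is at most $\sum_{j<J}4\eta\gamma^j+\gamma^JH\le5\eta H$. ∎

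### A.6 Proof of Theorem 4

We build a null MDP and a random planted MDP with the same transitions. Set

$$\lambda=\frac\eta{k^2},\qquad\Delta=8k\lambda,\qquad M=\Big\lfloor\frac H{44k^2}\Big\rfloor,$$

$$u_j=\frac H2-j\Delta,\qquad d_{j,i}=3\eta+j\Delta+i\lambda,\qquad q_j=\frac{\Delta}{H-u_{j+1}} .$$

Then $k\Delta=8\eta$ and $q_j\le2\Delta/H<1$. Also

$$u_j=q_jH+(1-q_j)u_{j+1}.\tag{3}$$

**Transitions.** The states are the nodes of a tree and an absorbing state $\top$ with reward $1$. Each node has a *phase* $j\in\{0,\dots,k\}$. The root has depth $0$ and phase $0$. Nodes of phase $k$ or depth $t_{\max}$ are absorbing leaves, where $t_{\max}\ge k^2(\ell+1)$ is chosen below.

At an internal node of even depth, action $1$ is *advancing*. All other actions, including all actions at odd depth, are *ordinary*. Taking action $a$ at an internal node $x$ of phase $j$ draws independent uniform variables $b\in\{1,\dots,M\}$ and $z\in[0,1]$.

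- An ordinary action moves to the child $(x,a,b,z)$, which has phase $j$.
- An advancing action moves to $\top$ with probability $q_j$, independently of $(b,z)$. Otherwise it moves to $(x,a,b,z)$, which has phase $j+1$.

Below, $z$ is compared only with finitely many thresholds, all determined by the parameters. A child records only the interval between thresholds that contains $z$. The tree is thus finite.

**The null MDP.** Every action at a node of phase $j$ earns $(1-\gamma)u_j$. By (3), the optimal value there is $u_j$, and every action attains it.

**The planted MDP.** For each internal node $x$, draw a uniform ordinary action $a_x$ and a uniform $b_x\in\{1,\dots,M\}$, all independently. These secrets mark some nodes as *live*.

A live node of phase $j$ carries a counter $(i,\tau)$, with $0\le\tau\le\ell$, and has *excess* $e=\gamma^{-\tau}d_{j,i}$. All other states have excess zero. The root is live with counter $(0,0)$. The live children of a live internal node $x$ are given by the first rule that applies.

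1. If its depth is even and $i\ge k$, the children under the advancing action with $z\le e/(\gamma(1-q_j)d_{j+1,0})$ are live, with counter $(0,0)$.
2. If $\tau<\ell$, all children under $a_x$ are live, with counter $(i,\tau+1)$.
3. Otherwise, all children under $a_x$ are live. Those with $b=b_x$ and $z\le Mp$ *climb* to counter $(i+1,0)$, and the rest keep $(i,\ell)$. Here
$$p=\frac{(1-\gamma)e}{\gamma(d_{j,i+1}-e)} .$$

No other node is live. The value $i=k+1$ arises only at even depth, where rule 1 applies, so always $i\le k+1$.

The planted rewards equal the null rewards except at live leaves, where they are $(1-\gamma)(u_j+e)$.

**The rules are well defined.** Every $d_{j,i}$ in use is at most $d_{k,0}=11\eta$. Since $\gamma^\ell\ge1-\ell/H\ge1/2$, we have $\gamma^{-\ell}-1\le2\ell/H$. The conditions on $\ell$ then give

$$0\le e-d_{j,i}\le22\eta\ell/H\le\min\{\varepsilon,\lambda/2\}.\tag{4}$$

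For $j<k$, it follows that

$$e\le d_{j,0}+(k+2)\lambda\le d_{j,0}+3\Delta/8\le11\eta .$$

The threshold in rule 1 is at most one, because

$$\gamma(1-q_j)d_{j+1,0}\ge d_{j,0}+\Delta-\frac{11\eta}H-\frac{22\eta\Delta}H\ge d_{j,0}+\Delta-\frac\Delta8-\frac\Delta2\ge e .$$

In rule 3, (4) and $\gamma\ge1/2$ give $0<p\le44k^2/H\le1/M$. Finally, $0\le u_j\le u_j+e\le H$, so all rewards lie in $[0,1]$.

**Both MDPs are aggregable.** At a live internal node, the action named in the applicable rule satisfies

$$\gamma\,\mathbb E[\text{excess of the next state}]=e .$$

This is immediate for rules 1 and 2. For rule 3 it reads $\gamma e+\gamma p(d_{j,i+1}-e)=e$. Every other action, and every action at a node that is not live, leads to excess zero. Hence the null value plus the excess solves the planted Bellman equation. It also does so at the leaves, by the choice of rewards.

By (4), a live node has optimal value in

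$$H/2+3\eta+i\lambda+[0,\varepsilon],\qquad 0\le i\le k+1 .$$

These intervals do not depend on the phase. The only other values are $u_0,\dots,u_k$ and $H$. So $2k+4\le K$ intervals of length $\varepsilon$ cover the values of both MDPs, for every choice of secrets. The two root values differ by $3\eta$.

**A fixed leaf is rarely live.** Put $n=k^2$ and

$$\omega=A^{-n(\ell+1)/8}\,(600k^2/H)^n .$$

Fix a leaf of phase $k$ and depth $t$. Its path fixes the action $a$ and the index $b$ used at each ancestor. If the leaf is live, the path contains at least $k$ climbs in each of $k$ phases, and each climb is preceded by its own $\ell$ uses of rule 2. Therefore:

- $t\ge n(\ell+1)\ge4$;
- $b=b_x$ at $n$ or more ancestors $x$;
- $a=a_x$ at all $\lfloor t/2\rfloor$ ancestors of odd depth.

The binomial theorem gives $\binom tn\le6^n(7/6)^t\le6^nA^{t/4}$. Also $M\ge H/(88k^2)$. By independence of the secrets, the leaf is live with probability at most

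$$A^{-\lfloor t/2\rfloor}\binom tnM^{-n}\le A^{1/2-t/4}\Big(\frac6M\Big)^n\le A^{-t/8}\Big(\frac{600k^2}H\Big)^n\le\omega .$$

A leaf of depth $t_{\max}$ is live with probability at most $A^{-\lfloor t_{\max}/2\rfloor}$. Choose $t_{\max}$ so that this is also at most $\omega$.

**Indistinguishability.** Suppose the algorithm makes at most $N$ calls. Couple its runs on the two MDPs, using the same internal and simulator randomness. The null run is independent of the secrets, so it queries a live leaf with probability at most $N\omega$. If it does not, the runs are identical.

Both runs are correct with probability at least $1/3$. In that event their outputs differ, because $3\eta>2\eta$. Hence $N\ge1/(3\omega)$, which is the stated bound.

For action selection, add an initial state with zero rewards. Its first action leads to the root, and its other actions lead to a new absorbing state of value $H/2+3\eta/2$. This adds two values. The first action is better by $3\gamma\eta/2>\eta$ in the planted MDP and worse by the same amount in the null MDP. The same coupling applies. ∎

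### A.7 Proof of Corollary 2 and Proposition 3

For $K\ge8$ and $H\ge2400$, choose

$$k=\min\Big\{\Big\lfloor\frac K2\Big\rfloor-2,\ \Big\lfloor\sqrt{\frac H{600}}\Big\rfloor\Big\},\qquad \ell+1=\min\Big\{1+\Big\lfloor\frac{\varepsilon H}{22\eta}\Big\rfloor,\ \Big\lfloor\frac H{600k^2}\Big\rfloor\Big\}.$$

These satisfy the conditions of Theorem 4. If both minima are attained by their first entries, then $k^2(\ell+1)=\Omega(L)$. Otherwise $k^2(\ell+1)=\Omega(H)$. Thus $3N^*\ge A^{\Omega(\min\{H,L\})}$.

Theorem 1 gives $N^*\le B^{O(L)}$. Sparse sampling [8] estimates a value in any MDP using a tree of depth $O(H\log B)$ and width $B^{O(1)}$. Together these prove the first statement.

Under the additional conditions, $L\le2K^2$ and $B\le AH^4$, so $N^*\le(AH)^{O(K^2)}$. For large $H$, we may take $k=\lfloor K/2\rfloor-2\ge K/5$ and $\ell=0$, and then $H/(600k^2)\ge3H^{1/4}$. Theorem 4 gives $N^*\ge(AH)^{\Omega(K^2)}$.

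For Proposition 3, take the disjoint union of the null MDP and any planted MDP. The same $2k+4$ intervals cover its values. Live leaves have depth at least $k^2(\ell+1)$, so the trees at the two roots agree to every smaller depth. With fewer sweeps, an anonymous method gives both roots the same estimate, although their values differ by $3\eta$. ∎

### A.8 Proofs of the lemmas

**Proof of Lemma 1.** The set $C-C'$ is covered by $K^2$ intervals of length $2\varepsilon+\alpha$. Each holds at most

$$1+\Big\lfloor\frac{2\varepsilon+\alpha}{2\alpha}\Big\rfloor=\Big\lfloor\frac32+\frac\varepsilon\alpha\Big\rfloor$$

points at pairwise distance at least $2\alpha$. The total is at most $D-1$. ∎

**Proof of Lemma 2.** Recall that $(1-\gamma)\eta=4\alpha$. If $e_{t-1}\le\eta$, then $e_t\le\gamma\eta+2\alpha\le\eta$. So if $e_D>\eta$, every term exceeds $\eta$. In that case

$$e_t\le e_{t-1}-(1-\gamma)\eta+2\alpha=e_{t-1}-2\alpha .$$

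Then $e_1,\dots,e_D$ are $D$ points of $C-C'$ at pairwise distance at least $2\alpha$, contradicting Lemma 1. ∎

**Proof of Lemma 3.** There are at most $(Am)^D$ pairs of an internal node and an action. Conditional on the node's label, its children under that action are independent. By Hoeffding's inequality and a union bound, the failure probability is at most $2n(Am)^De^{-2m\kappa}$.

The inequality $x^D\le D^De^x$ for $x\ge0$ gives $(Am)^De^{-m\kappa}\le(AD/\kappa)^D$. The choice of $m$ then makes the failure probability at most $\delta$.

Since $D$ and $1/\kappa$ are $B^{O(1)}$, we have $Am\le B^{O(1)}\log(2n/\delta)$. Applying the same inequality with $x=\log(2n/\delta)$ bounds the number of nodes by

$$2(Am)^D\le B^{O(L)}D^D\,\frac{2n}\delta=B^{O(L)}\,\frac n\delta .\qquad∎$$
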